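# Focused No Free Lunch for Randomized Genetic Algorithms at All Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Focused No Free Lunch theorem is proved for randomized algorithms whose random seeds are not fixed. It covers elitist, rank-based (μ+λ) genetic algorithms on n bits with constant parameters and local mutation. Take any k such algorithms with distinct parameters, and prescribe for each one the probability of reaching each target at each budget. For large n, a single weighted MAX-10-SAT instance, shifted by a constant, realizes all k prescriptions. The match holds up to an arbitrarily small error in probability and in relative time, simultaneously for all budgets from n⁴ to exp(n^{1/10}). In the same approximate sense, every benchmark function lies in a focused set of k functions, and k is optimal. The results concern best-so-far performance, and the added functions need not be permutations of the benchmark.

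**Keywords:** Theory, No Free Lunch, Genetic Algorithms

## 1. INTRODUCTION

This paper asks what a benchmark comparison of genetic algorithms implies about their behavior on other structured problems. For a large family of standard algorithms, we show that every such comparison can be reversed. Suppose A and B are run on an arbitrary function f. Then there is a weighted MAX-10-SAT instance on which A has nearly the performance curves that B had on f, and B has nearly those of A. One instance does this for all targets and for an exponentially wide range of budgets. It is chosen before either algorithm draws a random number.

Whitley and Rowe [21] introduced *focused sets*: sets of functions, possibly far smaller than a permutation closure, over which specified algorithms tie. They wanted a No Free Lunch result that applies to real algorithms, to limited budgets, and to classes such as MAXSAT. Their constructions leave three obstacles.

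1. Except for changes of representation, the algorithms are deterministic. The new function is built from the points that a run visits, so changing the seed changes the function.
2. A set built for m steps need not work for 2m steps.
3. The new functions can be compressible, but need not belong to any standard problem class.

We remove all three for the algorithms of Section 2.1. The price is that the tie is approximate, holds for large n, and concerns the best value found rather than the whole trace.

The focused sets come from a stronger fact. On bounded-degree functions, the performance curves of finitely many distinct genetic algorithms can be prescribed independently of one another.

### 1.1 Background

The No Free Lunch theorem of Wolpert and Macready [23] averages over all functions. Schumacher et al. [17] showed that all non-repeating algorithms tie on a set of functions exactly when the set is closed under permutation. Igel and Toussaint [7] and Streeter [20] showed that natural problem classes are not closed in this way. Focused sets were a response to that objection. The set-theoretic view is developed in [16, 2], and Joyce and Herrmann [11] also restrict the performance measure, as we do. McDermott [14] observes that these refinements had not been shown to place the compensating functions among problems of interest.

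For randomized algorithms, Droste et al. [1] modify a function slightly so that one given algorithm fails on it. Runtime analysis supplies functions on which efficiency depends on the mutation rate [9, 13], the offspring population size [8], the parent population size [19, 22], or crossover [10]. Kelley [12] shows that the optimal rates c/n of the (1+1) EA have c dense in [1, ∞). He et al. [6] construct easiest and hardest functions for a given algorithm, and Oltean [15] searches experimentally for functions that reverse a comparison.

Some of these theorems allow growing parameters or have exponentially small error probabilities, which ours does not. They give separations or optimality statements for particular algorithms. They do not prescribe performance curves or produce a tie with a given benchmark.

We borrow from this literature the idea of a path that branches according to an algorithm's parameters, as in [8]. We also use the exponential waiting time on a needle function [3]. The form of our theorem resembles the result of Greenbaum et al. [4] that GMRES can have any nonincreasing convergence curve.

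### 1.2 One-Bit and Two-Bit Mutations

An informal example shows the mechanism. Suppose the current point can be improved in two ways. One is to flip one bit in a block of ζ²n bits. The other is to flip two bits at once in a block of ζn bits. Randomized local search always takes the first way. For small ζ, the (1+1) EA with rate 1/n takes the second with probability about 1/3.

If this choice is offered repeatedly, the search point accumulates a record that identifies the algorithm. The function can then send each algorithm down a separate path, on which plateaus release prescribed values at prescribed times.

We must show that such choices identify every parameter, and that populations and crossover do not corrupt the record. We must also show that the plateaus keep accurate time, and that the whole function has bounded degree.

## 2. FOCUSED NO FREE LUNCH WITHOUT FIXED SEEDS

### 2.1 Genetic Algorithms

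We maximize functions on {0,1}ⁿ. Every evaluation is counted, including repeated ones.

**DEFINITION 1.** A *genetic algorithm* (GA) keeps μ strings sorted by fitness, initially independent and uniform. In each generation it creates λ offspring independently, as follows.

- With probability κ it selects two parents independently and applies uniform crossover. Otherwise it selects one parent and copies it. Rank i is selected with probability pᵢ, where p₁ ≥ … ≥ p_μ > 0.
- It draws r from a distribution D⁽ⁿ⁾ and flips r distinct, uniformly chosen bits.

The best μ strings survive. Ties favor offspring over parents, and otherwise preserve the order of listing.

The parameters μ, λ, κ and p do not depend on n. The distributions D⁽ⁿ⁾ converge to a probability distribution D = (D₀, D₁, …) with D₁ > 0. We require D₀ > 0 if μ ≥ 2, and D₂ > 0 if κ > 0. If μ = 1 we set κ = 0.

This includes randomized local search, and (μ+λ) EAs and GAs with mutation rate c/n. Selection may be uniform or by tournament with replacement. D may be heavy-tailed.

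Two GAs are *distinct* if their tuples (μ, λ, κ, p, D) differ. When μ = λ = 1, we first condition D on r ≥ 1. This exception is necessary, because inserting idle steps into a (1+1) algorithm only slows it down, on every function.

Let P_{A,g}(m,y) be the probability that A, run on g, evaluates a string of value at least y within m evaluations. We use integer targets y; rescaling makes this grid as fine as desired. Following [5], an *attainment function* is any F(m,y) that is nondecreasing in m and, for each m, equals Pr(Y_m ≥ y) for some integer-valued random variable Y_m.

**DEFINITION 2.** P is *ε-close* to F if

$$F((1-\varepsilon)m,\,y)-\varepsilon\;\le\;P(m,y)\;\le\;F((1+\varepsilon)m,\,y)+\varepsilon$$

for all integers y and all m with n⁴ ≤ m ≤ exp(n^{1/10}). A finite set C of functions is *ε-focused* for A₁, …, A_k if the k averages |C|⁻¹ Σ_{g∈C} P_{Aᵢ,g} are all ε-close to one attainment function.

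**THEOREM 1.** *Let A₁, …, A_k be pairwise distinct GAs and let 0 < ε < 1/2. There is an n₀ such that, for all n ≥ n₀ and all attainment functions F₁, …, F_k, some polynomial g on {0,1}ⁿ of degree at most 10 makes P_{Aᵢ,g} ε-close to Fᵢ for every i.*

Such a polynomial is a weighted MAX-10-SAT objective plus a constant. Indeed, the negative of a monomial is a clause minus 1. A monomial in d variables is itself, up to a constant, the sum of the clauses that exclude the other 2^d − 1 assignments.

The rest of Section 2 proves the theorem and derives the focused sets. Implied constants may depend on the algorithms and on ε, but not on the Fᵢ.

A population is *homogeneous* if its members are equal. We use two consequences of Definition 1 throughout.

- **Takeover.** From any population, with probability Ω(1), the next μ generations produce a homogeneous population of copies of the current top string. For μ ≥ 2 it suffices that all offspring be copies of that string. For μ = 1 every population is already homogeneous, and no waiting is needed.
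- **Single flips.** With probability Ω(1/n), the first offspring is the top string with one specified bit flipped.

### 2.2 Tests

We first describe the choices offered to an algorithm in an idealized form, in which each mutation flips bits that have never been flipped before.

A *test* has a few *colors*, each with a small positive *frequency*. It also has a set Λ of allowed vectors of color counts. Some vectors are *exits*, labeled 0 or 1. We need three kinds of test.

| Test | Colors (frequencies) | Non-exits | Exits labeled 0 | Exit labeled 1 |
|---|---|---|---|---|
| r-race, r ≥ 1 | Z (a), Y (ζ) | 0 | Z | rY |
| relay | Z (a), Y (ζ), W (b) | 0, Y | Z | Y+W |
| split | Z (a), Y (ζ), W (b), X (ζ²) | 0 | X, Y+Z | Y+W |

The *score* of a vector is linear. Colors Y and W have weight 1. Colors Z and X have weight r+1 in an r-race and weight 3 otherwise. Thus exits labeled 0 outscore the exit labeled 1, which outscores the non-exits. Exits are maximal in Λ under the coordinatewise order, and each non-exit is one step from an exit.

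A GA runs on a test as follows. Individuals are finite sets of *atoms*, one of which is a special *ticket*. Crossover keeps the common atoms, and keeps each other atom of the parents with probability 1/2. Mutation draws r from D and adds r new atoms. Each new atom independently receives a color according to the frequencies, and is otherwise uncolored.

The empty set, called *blank*, has the lowest fitness. A set consisting of the ticket and colored atoms with count vector in Λ is ranked by its score. All other sets are discarded. The ticket alone is called *bare*.

The run starts with μ−1 blanks and one *founder*. The founder carries the ticket, and has vector w ∈ Λ with probability proportional to

$$(|w|+1)\,D_{|w|+1}\,M(w), \tag{1}$$

where M(w) is the probability that |w| new atoms have count vector w. The run ends when the population is homogeneous on an exit. By takeover, the duration has a geometric tail. Once an exit exists, the expected remaining duration is bounded independently of the frequencies.

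Let π_A(τ) be the probability that A ends test τ with label 1. By elitism, the label is 0 as soon as any exit labeled 0 is born.

### 2.3 Tests Identify the Algorithm

**LEMMA 1.** *If A and B are distinct GAs and η > 0, there is a test τ with all frequencies below η such that π_A(τ) ≠ π_B(τ).*

**PROOF.** We recover the parameters from the values of π on these tests. Several quantities below are rational functions of the frequencies. They are determined by their values at small positive arguments, so we may examine them at any argument.

Put q_j = p₁ + … + p_j, with q_j = 1 for j ≥ μ. If exactly the top j individuals carry an atom, an offspring inherits it with probability q_j, with or without crossover. When μ ≥ 2, put θ = D₀/D₁ > 0.

*Step 1: the ratios D_r/D₁.* In the r-race take a = ζ^r and let ζ → 0. The founder is bare with probability tending to 1. An offspring that is bare before mutation becomes a Z exit with probability D₁ζ^r, and an rY exit with probability D_rζ^r. With probability tending to 1, the first exit is born alone and determines the label. Hence π → D_r/(D₁+D_r), which determines D_r/D₁ for every r ≥ 1.

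*Step 2: μ, and also θ and p if μ ≥ 2.* Use the relay. A *Y-birth* is the creation of an allowed individual with a new Y atom, possibly the founder. Label 1 requires a Y-birth. For fixed a and b, two Y-births have probability O(ζ²). So

$$\pi=\zeta\,\Phi(a,b)+O(\zeta^2),$$

where Φ sums over histories with exactly one Y-birth.

For a population Q that contains the Y atom, let G(Q) be the probability that a Z exit is ever born when ζ = 0. If every member carries Y, then G(Q) = 0. Otherwise, let P₀, P_Y and P_W be the probabilities that an offspring before mutation has the ticket and has vector 0, Y and Y+W respectively. One offspring changes Q or is a Z exit with probability

$$L(Q)=D_0P_W+(D_0+D_1b)P_Y+\big(D_0\,[Q\text{ contains a blank}]+D_1a\big)P_0 .$$

Each change increases the number of ticket carriers or the number of Y carriers, and decreases neither. Thus G is given by a finite recursion. The denominator at Q is 1 − (1−L(Q))^λ. The numerator is 1 − (1−D₁aP₀)^λ plus a combination of later values of G with polynomial coefficients. In particular G is rational, and it vanishes at a = 0 wherever these denominators are nonzero.

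Let Q_j consist of j copies of the ticket-plus-Y individual and μ−j bare individuals. Write G_j = G(Q_j). Let Q′ consist of one Y+W exit and μ−1 bare individuals.

Before the Y-birth, a population with i bare individuals changes, or produces a Z exit, with probability q_i(D₀+D₁a) per offspring if i < μ. For i = μ the probability is D₁a. Only this last population contributes a pole at a = 0. Separating the Y-births that occur there gives

$$a\Phi=R(a)\big[D_1(1-G_1)+2D_2b\,(1-G(Q'))\big]+a\sum_Q R_Q(a,b)\,(1-G(Q)). \tag{2}$$

The sum is finite. The functions R and R_Q are rational and regular at every point with a = 0, and R(0) = 1/D₁. If μ = 1, all the G terms vanish, so aΦ is regular at all these points.

Suppose μ ≥ 2, and consider the point (a,b) = (0,−θ′), where 0 < θ′ ≤ θ. There

$$L(Q)=D_0P_W+D_1(\theta-\theta')P_Y+D_0\,[Q\text{ contains a blank}]\,P_0\in[0,1).$$

If θ′ < θ, this is always positive, and aΦ is regular.

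If θ′ = θ, then L(Q) vanishes in only two cases. One is Q = Q_j. In the other, κ = 0 and Q has no bare member, so G(Q) is identically zero. A population that contains a Y+W exit keeps one until a Z exit is born, so its G is regular. Every other G(Q) is a combination of 1 and the G_j with regular coefficients.

Approach the point along (a,b) = (tα, −θ+tβ), for generic α and β. Then L(Q_j) = tD₁ℓ_j, where ℓ_j = (1−q_j)α + q_jβ. Populations containing a Y+W exit have G = O(t). The recursion gives

$$G_{\mu-1}\to\frac{(1-q_{\mu-1})\alpha}{\ell_{\mu-1}},\qquad G_j\sim\frac{\theta q_j}{t\,\ell_j}\,G_{j+1}\quad(j\le\mu-2).$$

The second relation holds because the transition to Q_{j+1} has weight λD₀q_j(1+o(1)), and all other terms have lower order. Substituting in (2),

$$t^{\mu-2}\,a\Phi\;\longrightarrow\;c_0-\frac{c_1\,\alpha}{\ell_1\ell_2\cdots\ell_{\mu-1}} \tag{3}$$

for constants c₀ and c₁ > 0. No ℓ_j is proportional to α, so the limit is not constant. Hence aΦ is not regular at (0,−θ).

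It follows that Φ determines whether μ = 1. If μ ≥ 2, then θ is the least θ′ > 0 for which aΦ is singular at (0,−θ′). The exponent in (3) gives μ, and the poles of the limit give q₁ < … < q_{μ−1}. With Step 1, θ determines D.

*Step 3: λ.* Use the 1-race with ζ = a, and put x = D₁a. Start from an all-bare population. The first generation that contains an exit contains no Z exit with probability

$$\frac{(1-x)^\lambda-(1-2x)^\lambda}{1-(1-2x)^\lambda}=\frac12-\frac{\lambda-1}{4}\,x+O(x^2). \tag{4}$$

If μ = 1, that generation decides the label. The founder's distribution is known from Step 1, so π determines the left side of (4) as a rational function of a. Its limit at infinity is 1 − 2^{−λ}, which gives λ. If λ ≥ 2, its slope at zero then gives D₁, and hence D. If λ = 1, Step 1 already gives all that is required.

Now let μ ≥ 2. Let c(j) be the expected number of offspring that are bare before mutation, counted from Q_j until Y takes over, with the frequencies set to zero. Then c(j) = 0 for j ≥ μ, and

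$$c=\lambda(1-q)+\mathcal{P}_\lambda c,\qquad (\mathcal{P}_\lambda\psi)(j)=\mathbb{E}\,\psi\big(j+\mathrm{Bin}(\lambda,D_0q_j)\big).$$

After a single Y-birth in an all-bare population, a Z exit appears later with probability x·c(1) + O(x²). The first exit appears before the population is all bare with probability O(x). In that case, by the symmetry of Y and Z at birth, the label is 1 with probability 1/2 + O(x). Therefore

$$\pi=\frac12-\Big(\frac{\lambda-1}{4}+\frac{c(1)}{2}\Big)x+O(x^2).$$

It suffices to show that c(1) is nondecreasing in λ when the other parameters are fixed.

The operator 𝒫_λ preserves nonincreasing convex functions. Monotonicity is clear. For convexity we use a coupling in the style of [18]. For j ≥ 2, put γ = D₀q_j and δ = D₀(q_{j+1}−q_j). Since q is concave, γ−δ ≥ D₀q_{j−1}. Among λ independent uniform numbers in [0,1], let B₀, B₁ and B₂ count those in [0,γ−δ), [γ−δ,γ) and [γ,γ+δ). With v = j−1+B₀, convexity gives

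$$\psi(v)+\psi(v+2+B_1+B_2)\ge\psi(v+1+B_1)+\psi(v+1+B_2).$$

The right side has mean 2𝒫_λψ(j). The left side has mean at most 𝒫_λψ(j−1) + 𝒫_λψ(j+1). This proves the claim.

So c = Σ_t 𝒫_λ^t λ(1−q) is convex. For fixed j, the map i ↦ i(1−q_j) + 𝒫_i c(j) is then convex in the integer i. It equals c(j) at both i = 0 and i = λ, so it is at least c(j) at every λ′ > λ. Iterating the inequality c ≤ λ′(1−q) + 𝒫_{λ′}c shows that c is at most the corresponding function for λ′. Thus π determines λ.

*Step 4: κ.* We may assume μ ≥ 2 and D₂ > 0, since otherwise κ = 0. Use the split, and let ζ → 0. With probability tending to 1, the population first becomes all bare, one exit containing Y is then born, and no further Y or X atom matters. This exit is Y+W with probability b/(a+b). Next let b → 0. Then (a+b)π/b tends to the probability S₁(a) that the Y+W exit takes over before crossover and mutation produce Y+Z.

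Suppose there are j copies of the exit. Before mutation, an offspring carries Y without W with probability x_j = κq_j(1−q_j)/2, and carries both with probability q_j−x_j. Put γ_j = D₀(q_j−x_j) and L_j = γ_j + D₁ax_j. Then S_j = 1 for j ≥ μ, and otherwise

$$S_j=\frac{\sum_{i=1}^{\lambda}\binom{\lambda}{i}\gamma_j^{\,i}(1-L_j)^{\lambda-i}S_{j+i}}{1-(1-L_j)^\lambda}.$$

If κ = 0, then S₁ = 1 identically. If κ > 0, then L_j vanishes at

$$a_j=-\theta\Big(\frac{2}{\kappa(1-q_j)}-1\Big),\qquad 0>a_1>a_2>\cdots.$$

On (a₁,0] all the S_j are finite and positive. This remains true at a₁ for j ≥ 2, while S₁ tends to infinity there. So a₁ is the largest negative pole of S₁, and it determines κ. □

### 2.4 Constructing a Function

Put Δ = ⌈n^{1/5}⌉. Fix a nonempty finite list of tests, with repetitions allowed. Different tests get different colors, and repetitions of a test share their colors. Assume that the frequencies of all colors sum to at most 1/3.

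We build a rooted tree with *plain* nodes, *test* nodes and *timers*.

- It begins with a path of plain nodes at depths 0, …, Δ.
- The tests follow in the listed order along every branch. Each test node has a plain parent, and one plain child for each exit.
- After the last test, each branch has Δ more plain nodes and then a chain of timers ending in a leaf.

Each timer v has a size u_v between 2 log₂ n and 2n^{1/10}. From one timer to the next, the size decreases by at most a constant. There are O(n^{3/10}) timers in all.

We divide the n bits into blocks.

- A color of frequency a gets ⌊an⌋ bits.
- A timer v gets a block U_v of u_v bits, and its outgoing edge gets one bit.
- Every other edge gets ⌊√n⌋ bits.
- The remaining N bits form the *key block*.

For large n we have N ≥ n/2 and n−N = Ω(n).

For a string x, let x_v be the number of ones in the block of the edge entering v, with x_root = 1. Define

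$$\xi_v=x_v-\sum_{v'\text{ child of }v}x_{v'}.$$

These integers sum to 1. If all of them are 0 or 1, the edge counts describe the path from the root to the unique v with ξ_v = 1. We then say that x is *at v*.

Let w be the vector of counts of ones in the color blocks, minus Σ x_v e_v. This sum is over the children v of test nodes, and e_v is the exit leading to v. Let Λ_v be the test's set Λ if v is a test node, and {0} otherwise. For a timer v, let v⁺ be its child and n_v the number of ones in U_v. Define

$$V=\sum_v\xi_v(\xi_v-1)+\sum_v\xi_v^2\prod_{w'\in\Lambda_v}\|w-w'\|^2+\sum_{v\text{ timer}}\Big[(1-x_v)^2n_v^2+x_{v^+}^2(u_v-n_v)^2\Big].$$

This is a nonnegative integer-valued polynomial. Its degree is at most 10 because |Λ_v| ≤ 4. It vanishes exactly when:

- x is at some node v, and w ∈ Λ_v;
- the blocks of the timers already passed are all ones; and
- the blocks of the timers not reached are all zeros.

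The block of the current timer is unconstrained.

Let h count the ones in the key block, and s the ones outside it. A string is *valid* if h = 0 and V = 0. Valid strings have O(n^{2/5}) ones, and only O(Δ) before the first timer. Valid strings at nodes d edges apart differ in at least d positions.

Give the nodes values y_v that increase strictly along every branch. The values on the timer chains will be prescribed later. The earlier nodes get lower values, spaced more widely than any score. Finally, set

$$g=\sum_v y_v\xi_v+\mathrm{score}(w)-h-H\,V-H'\,s\,\varphi(h),\qquad \varphi(h)=h\big(1+(2h-N)^6\big). \tag{5}$$

This has degree at most 10. Choose H, and then H′, so large that the following four classes are in decreasing order of fitness, with the last class ordered first by decreasing sφ(h).

1. Valid strings at v, of value y_v + score(w).
2. Strings with s = 0 and h ≥ 1, of value y_root − h.
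3. Invalid strings with h = 0.
4. Strings with s ≥ 1 and h ≥ 1.

### 2.5 Following the Tree

Fix a GA and run it on g. Below, "with high probability" means with probability 1 − o(1).

A mutation of r bits avoids the key block with probability at most 2^{−r}. Summing over r gives three bounds for the probability that a mutation avoids the key block and also:

- hits a given set of t other bits: O(t/n);
- hits each of two disjoint sets of t and t′ other bits: O(tt′/n²);
- flips all of u given bits, where u = o(n): O((4u/n)^u).

**LEMMA 2.** *With high probability the following hold.*

*(a) Within O(n³) generations the population becomes homogeneous on a valid string at depth at most Δ.*

*(b) For the next exp(2n^{1/10}) generations, homogeneous populations occur at most Δ generations apart. Every valid offspring is at a node within distance Δ of the node of the last homogeneous population.*

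**PROOF.** With high probability all initial strings are in class 4 and have |2h−N| ≤ n^{0.65}. They then satisfy sφ(h) ≤ 2n^{5.9}. By elitism, so does every later member of class 4. Such members therefore have |2h−N| = o(n).

Neither crossover nor mutation makes the absolute value of the mean of 2h−N exceed the largest value of |2h−N| among the parents. By Hoeffding's inequality, with and without replacement, an offspring exceeds that largest value by n^{0.65} with probability exp(−Ω(n^{0.3})).

While the top string is in class 4, a single flip can lower sφ(h), which takes O(n²) values. So the top string leaves class 4 within O(n³) generations with high probability. By takeover, the population is homogeneous within Δ more generations. The previous paragraph shows that, with high probability, no string with h = 0 has been created so far. The population is thus homogeneous in class 2.

From then on it lies in classes 1 and 2. Single flips lower h, so a valid string appears within O(n²) further generations with high probability.

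Consider a mutation of a string with h ones in the key block. To be valid, the result must have flipped exactly those key bits, together with some number t = O(n^{2/5}) of other bits. Since h+2t ≤ n, for each t this has probability at most

$$\binom{n-N}{t}\Big/\binom{n}{h+t}\le\binom{n-N}{t}\Big/\binom{n}{t}\le2^{-t}.$$

Let z be the last homogeneous string. Outside the key block, all members and all valid offspring agree with z, except at positions flipped in valid offspring since then.

For a sufficiently small constant η > 0, takeover gives another homogeneous population within ηΔ generations, except with probability e^{−Ω(Δ)}. By the bound 2^{−t}, these generations flip at most Δ such positions, except with probability e^{−Ω(Δ)}. A union bound over the generations proves (b). Applied to the last homogeneous string of class 2, the same bound gives the depth in (a). □

**LEMMA 3.** *With high probability the population becomes homogeneous at the first timer of some branch within O(n³) generations. The joint law of the test labels on that branch converges to that of independent labels with probabilities π_A(τ).*

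**PROOF.** Start from the population of Lemma 2(a). Suppose the population is homogeneous on z, either at a plain node or at a test node with w an exit. Exits are maximal in Λ. So a valid offspring other than z must do one of three things:

- flip a one of z, which has probability O(Δ/n);
- extend the path by at least two edges, which has probability O(1/n); or
- extend the path by exactly one edge, which has probability Θ(n^{−1/2}).

Except with probability O(Δ/√n), the first such offspring is of the third kind, flips no one of z, and is the only one in its generation. The expected wait is O(√n) generations.

From an exit e, the edge taken must belong to e. Indeed, taking the edge of e′ requires e plus some added colors to equal e′, which forces e′ = e.

If the new node is plain or a timer, takeover lasts O(1) generations in expectation. The only changes of node that could interfere need a flip in O(1) edge blocks or among the existing ones. Their total probability is O(n^{−1/2}).

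If the new node is a test, identify z with the blank and the new edge bit with the ticket. The probability of flipping one bit of the edge block and new color bits with vector w is

$$(1+o(1))\,n^{-1/2}(|w|+1)D^{(n)}_{|w|+1}M(w).$$

So the founder's distribution converges to (1).

Couple the subsequent mutations with those of the idealized test. Reveal the flipped positions one at a time, and stop at the first key bit, which makes the offspring invalid. An offspring reveals O(1) positions in expectation. The coupling can fail through the difference between D⁽ⁿ⁾ and D, through rounding, or through sampling without replacement. It can also fail when a revealed position is a one of z, was revealed before, or lies in an edge block adjacent to the test node. Each of these has probability o(1) per generation. All other flips outside the test's colors make the offspring invalid in both processes.

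The duration of the idealized test has a geometric tail, so the coupling succeeds with high probability, whatever the earlier history. There are O(1) tests and O(Δ) other steps. The total error is o(1) + O(Δ²/√n) = o(1). □

### 2.6 Timers

At a timer v, all valid strings have the same value. The algorithm wanders over the patterns of U_v. It can leave only by flipping the outgoing bit while U_v is all ones.

Define the *confined process* by rejecting every offspring that is not valid at v. An *escape* is a rejected offspring that is valid at a descendant of v. Nodes on other branches are more than Δ edges away, and ancestors have lower values. So on the event of Lemma 2(b), the real run agrees with the confined process until the first escape.

An *excursion* of the confined process runs from one homogeneous population to the next. It may last just one generation.

**LEMMA 4.** *Start the confined process from any homogeneous population at a timer of size u. The number of evaluations up to the end of the first excursion containing an escape has mean (1+o(1))2^u n/D₁ and second moment O((2^u n)²), uniformly in u and in the start.*

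**PROOF.** Valid strings at v have fixed counts in every block other than U = U_v. The confined process is invariant under permutations within those blocks, and under adding a fixed pattern modulo 2 on U. Hence the excursions, described by their lengths and their changes on U, are independent and identically distributed.

To disturb a homogeneous population, an offspring must flip an existing one or a bit of U. This has probability O(n^{−3/5}). By takeover, excursion lengths have geometric tails and mean 1 + O(n^{−3/5}).

Let η(x) be the probability that an excursion starting with pattern x on U contains an escape. We claim that

$$\eta:=\sum_x\eta(x)=(1+o(1))\,\lambda D_1/n. \tag{6}$$

The all-ones pattern gives the lower bound. For the upper bound, call an offspring a *candidate* if setting U to all ones would make it an escape. Couple all starting patterns by translation. Each candidate is then an escape for exactly one starting pattern, so η is at most the expected number of candidates in an excursion.

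A candidate flips the outgoing bit and avoids the key block, which has probability O(1/n). Generations after the first therefore contribute o(1/n). In the first generation, flipping only the outgoing bit contributes λD₁⁽ⁿ⁾/n. Any other candidate also flips an existing one, a bit of U, or a bit belonging to the next timer or its outgoing edge. This has probability O(n^{−8/5}), which proves (6).

For nonempty S ⊆ U, let ψ_S be the mean of (−1)^j, where j is the number of bits of S changed by an excursion. Changes are rare, so ψ_S ≥ 0. For each bit of U, a single flip followed by takeover changes just that bit with probability Ω(1/n). Here we use the rule that ties favor the first offspring. Therefore 1−ψ_S = Ω(|S|/n).

Let X_i be the pattern after i excursions. Fourier inversion on {0,1}^U gives, for every start and every x,

$$\sum_{i\ge0}\big|\Pr(X_i=x)-2^{-u}\big|\le2^{-u}\sum_{S\ne\emptyset}\frac1{1-\psi_S}=O(n/u).$$

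Put t* = 2^u/η. By (6), the expected number of excursions with an escape among the first t is t/t* + O(1/u). This is uniform in t and in the start.

Let T be the index of the first excursion with an escape. Applying this estimate both at the start and after excursion T gives

$$\frac{t}{t^*}=\Pr(T\le t)+\frac{\mathbb{E}\,(t-T)_+}{t^*}+O(1/u).$$

Equivalently, E min(T,t) = t*(Pr(T ≤ t) + O(1/u)). Letting t → ∞ gives E T = t*(1+O(1/u)). Since this holds for every start, Markov's inequality gives geometric tails on the scale t*, and E T² = O(t*²).

Wald's first and second identities transfer these estimates from excursions to generations. Each generation uses λ evaluations. □

We also need to know that timers are not skipped. Let the next timer have size u′ ≥ u − O(1). An escape that passes it must flip all u′ bits of its block. Over the expected O(2^u n) generations, this has probability

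$$O\big(2^un\,(4u'/n)^{u'}\big)=o(1/n).$$

After an escape, the event of Lemma 2(b) gives a homogeneous population within Δ generations. A further timer is passed during that time with probability O(Δ/n), since its outgoing bit must be flipped. There are O(n^{3/10}) timers. So with high probability the run becomes homogeneous at each timer of its branch in turn, for as long as Lemma 2(b) applies.

### 2.7 Constructing Focused Sets

**PROOF OF THEOREM 1.** Put δ = ε/4. For each pair of algorithms, choose a separating test by Lemma 1. Add a 1-race, in which both labels have positive probability for every GA. Choose the frequencies small enough to sum to at most 1/3.

Repeat each test a constant number of times. Let Prᵢ be the law of the resulting label sequence σ when Aᵢ runs on the idealized tests. Assign each σ to an algorithm under which it is most likely. With enough repetitions, for every i:

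- σ is assigned to Aᵢ with Prᵢ-probability at least 1−δ; and
- no single σ has Prᵢ-probability greater than δ.

Order the sequences arbitrarily. If σ is assigned to Aᵢ, give it the level

$$\rho(\sigma)=\sum_{\sigma'<\sigma}\Pr{}_i(\sigma')+\tfrac12\Pr{}_i(\sigma),$$

or the level 1/2 if Prᵢ(σ) = 0. Then 0 < ρ(σ) < 1. For each x ∈ [0,1], the Prᵢ-probability that σ is assigned to Aᵢ and has ρ(σ) ≤ x is within 2δ of x.

Give σ the nondecreasing curve

$$Y_\sigma(m)=\max\{y\in\mathbb{Z}:F_i(m,y)\ge\rho(\sigma)\}.$$

Thus Y_σ(m) ≥ y exactly when ρ(σ) ≤ Fᵢ(m,y).

Put m_l = (1+δ)^l n⁴, for l from 0 up to the first index with m_l ≥ 2exp(n^{1/10}). There are O(n^{1/10}) indices. On every branch with label sequence σ, divide the timer chain into one segment for each l. The timers of segment l get values in [Y_σ(m_l), Y_σ(m_l)+1). Choose these values to increase strictly along the whole chain, and give the leaf a larger value.

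The intended duration of segment l is d₀ = m₁ for l = 0, and d_l = m_{l+1} − m_l for l ≥ 1. Let D₁ refer to the algorithm assigned to σ. Choose u so that

$$\frac{d_l}{2n^{1/5}}<\frac{2^un}{D_1}\le\frac{d_l}{n^{1/5}},$$

and let the segment consist of ⌈d_l D₁/(2^u n)⌉ timers of size u. These choices satisfy the restrictions of Section 2.4. Let g be the resulting polynomial (5).

Run Aᵢ on g. By Lemma 3, it reaches a timer chain within O(n³) evaluations with high probability, and the law of its label sequence is within o(1) of Prᵢ. Suppose the sequence is assigned to Aᵢ.

Segment l has Θ(n^{1/5}) timers. By Lemma 4, their confined durations have conditional means summing to (1+o(1))d_l, and conditional variances summing to O(d_l² n^{−1/5}). By Chebyshev's inequality for martingales, their total differs from d_l by more than δd_l/2 with probability O(n^{−1/5}). A union bound covers all segments.

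With high probability, the final excursions and the takeovers change each duration by only O(Δ) evaluations, which is negligible. So, with high probability, each segment l ≥ 1 is entered between evaluations (1−δ)m_l and (1+δ)m_l. All of this lies within the horizon of Lemma 2(b).

At a budget m in the range of Definition 2, the best string found therefore lies in a segment l with

$$(1-\varepsilon)m\le m_l\le(1+\varepsilon)m.$$

The integer part of its value is Y_σ(m_l), which lies between Y_σ((1−ε)m) and Y_σ((1+ε)m).

The lower bound of Definition 2 now holds with error 2δ + o(1). The upper bound holds with error 3δ + o(1), where the extra δ allows for a wrongly assigned sequence. Both errors are less than ε for large n. None of the estimates depends on the Fᵢ. □

**COROLLARY 1 (FOCUSED NFL).** *Let A₁, …, A_k be pairwise distinct GAs, let 0 < ε < 1/2, and let n be sufficiently large.*

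*(a) Every nonempty finite set β of real functions on {0,1}ⁿ is contained in an ε-focused set of size k|β| whose other members have degree at most 10.*

*(b) If k ≥ 2 and ε < 1/(10k²), some function of degree at most 10 lies in no ε-focused set of size less than k.*

**PROOF.** (a) For f ∈ β and 1 ≤ j < k, apply Theorem 1 with Fᵢ = P_{A_{i+j},f}, taking indices modulo k. By increasing H′, we can make all the resulting functions different from each other and from those in β. Over the enlarged set, each algorithm's average is ε-close to

$$\frac1{k|\beta|}\sum_{f\in\beta}\sum_{j=1}^kP_{A_j,f}.$$

(b) Use Theorem 1 to obtain an f on which, at every budget in the range, the best value found by Aᵢ has integer part i with probability at least 1−2ε. Let C be an ε-focused set containing f, with common attainment function F.

As n grows, the range of budgets contains unboundedly many disjoint intervals [m/2, 2m]. Since F is bounded and monotone in m, on one of these intervals each of F(·,1), …, F(·,k+1) varies by at most ε. At that m, and for these targets, all k averages are within 2ε of F.

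Hence F gives each of the values 1, …, k probability at least (1−2ε)/|C| − 4ε. These probabilities sum to at most 1, which forces |C| ≥ k. □

For two algorithms and one benchmark, part (a) gives a set of two functions on which the algorithms exchange their performance. This is the randomized, all-budget counterpart of the two-function construction of Whitley and Rowe [21, Lemma 4]. No assumption about how the two searches interact is needed.

## 3. DISCUSSION AND CONCLUSIONS

For the genetic algorithms considered here, Focused No Free Lunch needs neither fixed seeds nor a fixed budget. If the benchmark consists of weighted MAX-10-SAT instances, then so does the whole focused set, up to additive constants. This class is not closed under permutation. Even so, every comparison of finitely many distinct GAs on it can be approximately cancelled within it.

Theorem 1 says more than that a ranking can be reversed. The k algorithms can be given arbitrary times to reach a target, anywhere within the stated range and up to a factor 1 ± ε. They can be given arbitrary success probabilities. Their ranking can be made to change on any schedule that the time resolution allows. A larger population, a higher mutation rate, or the use of crossover therefore carries no guarantee relative to another setting on this class.

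Some restriction on the algorithms is unavoidable. An algorithm that alternates between runs of A and B is at most twice as slow as either on every function, so its performance cannot be prescribed independently of theirs. We do not treat non-elitist selection, adaptive or growing parameters, or algorithms whose mutation distributions differ only by o(1).

The functions are also highly artificial, and n₀ may be very large. The theorem does not say that MAXSAT instances arising in applications behave this way. It says that bounded-order interaction cannot by itself justify carrying a benchmark ranking of these algorithms over to other instances. Such a justification needs further assumptions about the instances.
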